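# Walk-Weighted Cut Norms for the Stability of Context-Based Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-domain graph pre-training applies one encoder to many weighted graphs. The stability theorem of ReCoG bounds the resulting change in the reconstruction loss of a two-layer model by the largest relative weight change at any node. However, one edited edge can saturate this quantity, and it ignores cancellation between added and removed edges. We replace it with a cut-type discrepancy averaged along a random walk on the source graph. Specifically, we bound the change in loss linearly in this discrepancy for every depth and every pair of weighted graphs, with no dependence on size, width, or degrees. Furthermore, we extend the accompanying operator bound to all unitarily invariant norms. These results imply the earlier theorem and remove the need for a ranking gap in its application to top-$k$ contexts. Our depth dependence has optimal order, and the walk cannot be replaced by a uniform average. In particular, on degree-preserving pairs with bounded degree ratio, the discrepancy determines the worst-case loss change up to a constant.

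## 1 Introduction

Graph Convolutional Networks (GCNs) [2] are often trained on one graph and evaluated on another. ReCoG, introduced by Tong et al. [1], does this by design: it rebuilds each node's neighborhood from top-$k$ comparisons and reuses a frozen encoder. Let $\mathbf W_s,\mathbf W_t$ be the weights of two such context graphs, with normalized operators $\mathbf S_s,\mathbf S_t$. The stability theorem of [1] states that

$$
\|\mathbf S_t-\mathbf S_s\|_2\le2\min\{1,\eta\},\qquad
|\mathcal L_s-\mathcal L_t|\le\kappa\bigl(\delta_X+2\min\{1,\eta\}\bigr).\tag{1}
$$

Here $\mathcal L$ is the reconstruction loss of a two-layer model, $\kappa$ depends on that model, $\delta_X$ measures attribute change, and

$$
\eta=\max_i\frac{\sum_j|[\mathbf W_t-\mathbf W_s]_{ij}|}{1+\sum_j[\mathbf W_s]_{ij}}.
$$

However, the loss is a mean over nodes, while $\eta$ is a maximum. Joining two isolated nodes by a unit edge gives $\eta=\|\mathbf S_t-\mathbf S_s\|_2=1$, however large the graph is. Replacing every neighborhood by a different but similarly distributed one also saturates Eq. (1). We therefore seek a bound that averages over nodes and allows cancellation.

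Such a bound faces two obstacles. First, symmetric normalization can give a hub a representation of norm about $\sqrt n$, so a few nodes can affect a constant fraction of the loss. Second, the perturbation can create new hubs, so errors may travel along routes that are absent from the source graph. We address the first by weighting nodes with the law of a random walk. We address the second by splitting the squared error into a bounded factor and a summable factor, which propagate in opposite directions.

This paper contributes three results:

- We replace $\eta$ in the loss bound by a walk-weighted cut discrepancy, at every depth and without degree assumptions (Theorem 1). Bounds in the ordinary cut norm and for top-$k$ contexts follow.
- We bound $\mathbf S_t-\mathbf S_s$ in every unitarily invariant norm by the full profile of node changes (Theorem 2).
- We give lower bounds for the discrepancy, the depth dependence, and two of the constants, and show that uniform averaging fails (Proposition 1).

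## 2 Related Work

**Stability of graph convolutions.** Gama et al. [3] measure perturbations in operator norm, and Kenlay et al. [4] bound that norm by a maximum of local edit statistics. Zhang et al. [5] average over random input signals, but their multilayer bound retains an operator-norm term. The analyses in [6, 7] use latent-position random graphs, and Gu et al. [8] compare spectra after finitely many edits by interlacing. Eq. (1) is the closest predecessor of our results. Like it, our bounds are deterministic and hold for arbitrary weights, but they need no control of the worst node.

**Cut norms and graph limits.** Levie [9] and Rauchwerger and Levie [10] prove cut-norm Lipschitz bounds when messages are divided by $n$, a scaling suited to dense graphs. Amran et al. [11] treat sparse graphs in the action metric. Their Lipschitz constant depends on the largest row sum of the aggregation operator, which is unbounded for GCNs, and they obtain Hölder continuity for more general operators. Diao et al. [12] show that the normalized Laplacian is cut-continuous at graphons with almost everywhere positive degrees. We obtain a linear bound for nonlinear GCNs at any density, including graphs with hubs.

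**Random walks and interpolation.** Xu et al. [13] relate node influence to random walks, and Ma et al. [14] use the walk weights below as attack scores. Our discrepancy is a weighted form of the semidefinite relaxation of the cut norm [15]. The proofs borrow interpolation with change of measure [16], the factorization behind Calderón products [17], and the splitting of node amplitudes over edges used in quantum walks [18]. The additional step is an induction that keeps one error factor bounded through nonlinear layers, using only the source walk.

## 3 Preliminaries

Products, quotients, roots, and inequalities of vectors are entrywise. We write $\mathbf P\mathbf f$ and $\mathbf g\mathbf P$ for the two actions of a matrix on vectors, and $|\mathbf Y|$ for the vector of Euclidean row norms of $\mathbf Y$.

**Graphs and propagation.** For $a\in\{s,t\}$, let $\mathbf A_a$ be a symmetric nonnegative $n\times n$ matrix with row sums $d_{a,i}>0$. The setting of [1], and of all our examples, is $\mathbf A_a=\mathbf W_a+\mathbf I$. Define

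$$
[\mathbf S_a]_{ij}=\frac{[\mathbf A_a]_{ij}}{\sqrt{d_{a,i}d_{a,j}}},\qquad
[\mathbf P_a]_{ij}=\frac{[\mathbf A_a]_{ij}}{d_{a,i}},\qquad
\mathbf E=\mathbf A_t-\mathbf A_s,\qquad
\boldsymbol\Delta=\mathbf S_t-\mathbf S_s.
$$

Put $m_i=\max_a d_{a,i}$, $\delta_{a,i}=1-d_{a,i}/m_i$, and $\delta_i=\delta_{s,i}+\delta_{t,i}=|d_{t,i}-d_{s,i}|/m_i$. Since $[\mathbf S_a]_{ij}^2=[\mathbf P_a]_{ij}[\mathbf P_a]_{ji}$, Cauchy–Schwarz gives

$$
\mathbf S_a\sqrt{\mathbf f\mathbf g}\le\sqrt{(\mathbf P_a\mathbf f)(\mathbf g\mathbf P_a)}\qquad(\mathbf f,\mathbf g\ge0).\tag{2}
$$

**Models and reconstruction.** Attribute rows have norm at most one, and $\delta_X=\|\mathbf X_s-\mathbf X_t\|_F/\sqrt n$. A model of depth $K$ computes

$$
\mathbf h_i^{(0)}=f_\phi(\mathbf x_i),\qquad
\mathbf h_i^{(\ell)}=\sigma_\ell\Bigl(\sum_jS_{ij}\mathbf h_j^{(\ell-1)}\Bigr),\quad 1\le\ell\le K.
$$

On the unit ball, $f_\phi$ is $L_f$-Lipschitz and bounded in norm by $C_f>0$. Each $\sigma_\ell$ is any $L_\ell$-Lipschitz map between Euclidean spaces, with $L_\ell>0$; an affine map followed by ReLU is one example. With the decoder $D(\mathbf h)=\mathbf U\mathbf h+\mathbf b$ and $\epsilon>0$, the loss is

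$$
\mathcal L=\frac1n\sum_i\Bigl(1-\frac{\mathbf x_i^\top D(\mathbf h_i^{(K)})}{\max\{\|D(\mathbf h_i^{(K)})\|,\epsilon\}}\Bigr).
$$

Set $\Lambda_\ell=\prod_{j>\ell}L_j$, $R_0=\Lambda_0C_f$, $R_\ell=\Lambda_\ell\|\sigma_\ell(0)\|$ for $\ell\ge1$, and $B_\ell=\sum_{j\le\ell}R_j$. The model constants are

$$
\Sigma=\sum_{\ell=0}^{K-1}B_\ell=\sum_{j=0}^{K-1}(K-j)R_j,\qquad
\kappa_S=\frac{\|\mathbf U\|_2\Sigma}{\epsilon},\qquad
\kappa_X=1+\frac{\|\mathbf U\|_2\Lambda_0L_f}{\epsilon}.
$$

For the two-layer model of [1], $\kappa_S$ and $\kappa_X$ are at most the corresponding coefficients in the proof given there. Nonexpansive layers without biases have $\Sigma=KC_f$.

**Relative contexts.** ReCoG ranks candidates by three scores: attribute cosine, the number of common raw neighbors, and the cosine of one-hop attribute summaries. For the second score, only nonadjacent nodes with a common neighbor are eligible. For the others, every other node is eligible. Each node selects its $k<n$ best candidates per score, or all of them if there are fewer. In pre-training, every pair in the set $\mathcal P$ of selected pairs receives the same weight $w>0$.

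## 4 Method

We first define the quantities that replace $\eta$ (Section 4.1), and then use them to compare one propagation step on the two graphs (Section 4.2).

### 4.1 Walk-Weighted Discrepancies

**Averaging over nodes.** Let $\boldsymbol\mu_0=\mathbf 1/n$ and $\boldsymbol\mu_\ell=\boldsymbol\mu_0\mathbf P_s^\ell$. These strictly positive vectors are the laws of a walk on the source graph started at a uniform node. Define

$$
\theta_i=\min\Bigl\{1,\frac{\sum_j|E_{ij}|}{m_i}\Bigr\},\qquad
\bar\theta=\max_{0\le\ell\le K}\langle\boldsymbol\mu_\ell,\boldsymbol\theta\rangle.
$$

Then $\delta_i\le\theta_i$ and $\bar\theta\le\max_i\theta_i\le\min\{1,\eta\}$.

**Allowing cancellation.** For $\mathbf w\ge0$, define

$$
\rho(\mathbf w)=\sup_{\|\mathbf v_j\|\le1}\ \sum_i\frac{w_i}{m_i}\Bigl\|\sum_jE_{ij}\mathbf v_j\Bigr\|,\qquad
\bar\rho=\max_{0\le\ell\le K}\rho(\boldsymbol\mu_\ell),
$$

where the $\mathbf v_j$ lie in a Euclidean space of any dimension. All rows share the same test vectors, so positive and negative changes can cancel. The function $\rho$ is positively homogeneous and subadditive, and each of its values is the optimum of a semidefinite program. Because $\sum_j|E_{ij}|\le2m_i$, we have $\bar\rho\le\min\{\eta,2\bar\theta\}$.

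### 4.2 Comparing One Propagation Step

Write $\rho^+(\mathbf w)=\max\{\rho(\mathbf w),\rho(\mathbf w\mathbf P_s)\}$.

**Lemma 1 (One-step comparison).** *Let $\mathbf u,\mathbf w$ be positive vectors.*

*(a) If $0\le\mathbf f\le1$, then $\langle\mathbf w,|(\mathbf P_t-\mathbf P_s)\mathbf f|\rangle\le\rho(\mathbf w)$. Moreover, $\|(\mathbf w\mathbf P_t-\mathbf w\mathbf P_s)_+\|_1\le\rho(\mathbf w)$.*

*(b) If $|\mathbf Y|^2\le\mathbf u$, then $\langle\sqrt{\mathbf w},|\boldsymbol\Delta\mathbf Y|\rangle\le4\sqrt{\rho^+(\mathbf w)\rho^+(\mathbf u)}$.*

Part (b) permits large representations at hubs, provided that $\mathbf u$ accounts for them.

## 5 Theoretical Analysis

We bound the change in reconstruction, then the change in the operator, and finally examine optimality. The cut bound is proved here, and Appendix A contains the remaining proofs.

**Stability of reconstruction.** The main result holds for every pair of graphs and every model in Section 3.

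**Theorem 1 (Walk-weighted stability).**

$$
\frac1n\sum_i\|\mathbf h^{(K)}_{s,i}-\mathbf h^{(K)}_{t,i}\|\le\Lambda_0L_f\,\delta_X+\Sigma\min\{3\bar\theta,\,15\bar\rho\},\tag{3}
$$

$$
|\mathcal L_s-\mathcal L_t|\le\kappa_X\delta_X+\kappa_S\min\{3\bar\theta,\,15\bar\rho\}.\tag{4}
$$

*Proof.* Two reductions follow [1]. Clipped normalization is $1/\epsilon$-Lipschitz with values in the unit ball, so Eq. (3) implies Eq. (4). Since $\|\mathbf S_a\|_2=1$, changing attributes on a fixed graph contributes at most $\Lambda_0L_f\delta_X$ to Eq. (3). We may thus assume $\mathbf X_s=\mathbf X_t$.

*Size of the representations.* Put $\mathbf Y_{a,\ell}=\Lambda_\ell\mathbf H_a^{(\ell)}/\sqrt n$ and $\mathbf z_\ell=|\mathbf Y_{t,\ell}-\mathbf Y_{s,\ell}|$. The left side of Eq. (3) is $\langle\sqrt{\boldsymbol\mu_0},\mathbf z_K\rangle$. The rescaled layers are nonexpansive, so

$$
\mathbf z_{\ell+1}\le|\mathbf S_t\mathbf Y_{t,\ell}-\mathbf S_s\mathbf Y_{s,\ell}|,\qquad
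|\mathbf Y_{a,\ell}|\le\mathbf e_\ell(\mathbf S_a):=\sum_{j\le\ell}R_j\mathbf S_a^{\ell-j}\sqrt{\boldsymbol\mu_0}.\tag{5}
$$

Let $\boldsymbol\nu_{a,\ell}=\sum_{j\le\ell}R_j\boldsymbol\mu_0\mathbf P_a^{\ell-j}$. Eq. (2) with $\mathbf f=\mathbf 1$ and Cauchy–Schwarz give

$$
|\mathbf Y_{a,\ell}|^2\le B_\ell\boldsymbol\nu_{a,\ell},\qquad
|\mathbf S_a\mathbf Y_{a,\ell}|^2\le B_\ell\boldsymbol\nu_{a,\ell}\mathbf P_a.\tag{6}
$$

*The invariant.* For $0\le\ell\le K-1$, we construct $\mathbf f_\ell,\mathbf g_\ell\ge0$ with

$$
\mathbf z_\ell^2\le\mathbf f_\ell\mathbf g_\ell,\qquad
\mathbf f_\ell\le B_\ell,\qquad
\mathbf g_\ell\ge4(\boldsymbol\nu_{t,\ell}-\boldsymbol\nu_{s,\ell}),\tag{7}
$$

and track $\Phi_\ell=\langle\boldsymbol\mu_{K-\ell},\mathbf f_\ell\rangle+\|\mathbf g_\ell\|_1$. Start with $\mathbf f_0=\mathbf g_0=0$. For $\ell\le K-2$, abbreviate $B=B_\ell$, $\boldsymbol\nu=\boldsymbol\nu_{s,\ell}$, and $\boldsymbol\pi_a=\boldsymbol\nu_{a,\ell}\mathbf P_a$. Set

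$$
\mathbf r=|\boldsymbol\Delta\mathbf Y_{s,\ell}|,\qquad
\mathbf w=\boldsymbol\mu_{K-\ell-1}+8\boldsymbol\pi_s/B,
$$

$$
\tilde{\mathbf f}=\mathbf P_t\mathbf f_\ell+\frac{\mathbf r}{\sqrt{\mathbf w}},\qquad
\tilde{\mathbf g}=\mathbf g_\ell\mathbf P_t+\mathbf r\sqrt{\mathbf w}+4(\boldsymbol\nu\mathbf P_t-\boldsymbol\nu\mathbf P_s)_+.
$$

By Eq. (7),

$$
\tilde{\mathbf g}\ge4(\boldsymbol\pi_t-\boldsymbol\pi_s)=4(\boldsymbol\nu_{t,\ell+1}-\boldsymbol\nu_{s,\ell+1}).
$$

We now have two estimates of the next error. Eqs. (5) and (2), followed by Cauchy–Schwarz, give

$$
\mathbf z_{\ell+1}\le\mathbf S_t\mathbf z_\ell+\mathbf r
\le\sqrt{(\mathbf P_t\mathbf f_\ell)(\mathbf g_\ell\mathbf P_t)}+\mathbf r
\le\sqrt{\tilde{\mathbf f}\tilde{\mathbf g}}.\tag{8}
$$

Eq. (6) gives

$$
\mathbf z_{\ell+1}^2\le2B(\boldsymbol\pi_s+\boldsymbol\pi_t)\le B(4\boldsymbol\pi_s+\tilde{\mathbf g}/2).\tag{9}
$$

Define

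$$
\mathbf f_{\ell+1}=\min\{\tilde{\mathbf f},B\},\qquad
\mathbf g_{\ell+1}=\tilde{\mathbf g}+\frac{8\boldsymbol\pi_s\mathbf r}{B\sqrt{\mathbf w}}.
$$

The last two conditions of Eq. (7) hold at $\ell+1$. Eq. (8) gives the first wherever $\tilde f_i\le B$. At any other node we need $z_{\ell+1,i}^2\le Bg_{\ell+1,i}$. If $\tilde g_i\ge8\pi_{s,i}$, this follows from Eq. (9). Otherwise, Eq. (8) and $\mathbf P_t\mathbf f_\ell\le B$ give

$$
z_{\ell+1,i}^2\le\Bigl(B+\frac{r_i}{\sqrt{w_i}}\Bigr)\tilde g_i
\le B\tilde g_i+\frac{8\pi_{s,i}r_i}{\sqrt{w_i}}=Bg_{\ell+1,i}.
$$

*Cost of one layer.* The vector $\boldsymbol\nu/B$ is a convex combination of $\boldsymbol\mu_0,\dots,\boldsymbol\mu_\ell$. Hence $\rho^+(B\boldsymbol\nu)\le B^2\bar\rho$ and, since $\ell+2\le K$, $\rho^+(\mathbf w)\le9\bar\rho$. Lemma 1(b) yields $\langle\sqrt{\mathbf w},\mathbf r\rangle\le12B\bar\rho$. Using $\|\mathbf g_\ell\mathbf P_t\|_1=\|\mathbf g_\ell\|_1$, the definition of $\mathbf w$, and Lemma 1(a), we get

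$$
\begin{aligned}
\Phi_{\ell+1}-\Phi_\ell
&\le\langle\boldsymbol\mu_{K-\ell-1},(\mathbf P_t-\mathbf P_s)\mathbf f_\ell\rangle
+2\langle\sqrt{\mathbf w},\mathbf r\rangle
+4\|(\boldsymbol\nu\mathbf P_t-\boldsymbol\nu\mathbf P_s)_+\|_1\\
&\le(1+24+4)B_\ell\bar\rho.
\end{aligned}
$$

*The last layer.* The first two inequalities in Eq. (8) also hold for $\ell=K-1$. Apply the arithmetic–geometric mean inequality and then both parts of Lemma 1 with weight $\boldsymbol\mu_0$:

$$
\langle\sqrt{\boldsymbol\mu_0},\mathbf z_K\rangle
\le\tfrac12(\Phi_{K-1}+B_{K-1}\bar\rho)+4B_{K-1}\bar\rho
\le15\,\Sigma\bar\rho.
$$

Appendix A derives the bound $3\Sigma\bar\theta$ from Eq. (5). ∎

Since $\bar\theta\le\min\{1,\eta\}$, taking $K=2$ recovers the loss bound in Eq. (1), with $\kappa=\max\{\kappa_X,\frac32\kappa_S\}$.

The improvement can be arbitrarily large. Take the Paley graph on a prime number $q\equiv1\pmod 4$ of nodes, together with two isolated nodes. Replace the Paley graph by its complement and join the two extra nodes. Then $\eta\ge1$, $\|\boldsymbol\Delta\|_2\ge1$, and $\bar\theta\to1$. However, every $\boldsymbol\mu_\ell$ is uniform, and the Paley block of $\mathbf E$ has operator norm $\sqrt q$ with $m_i=(q+1)/2$. Thus $\bar\rho\le3/\sqrt q$, although the two graphs share no edge.

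The theorem also compares graphs of different sizes. Replacing $\mathbf A$ by $\mathbf A\otimes\mathbf I_q$ or $\mathbf A\otimes(\mathbf 1\mathbf 1^\top/q)$, with repeated attributes, repeats every representation and preserves the loss. Graphs on $n$ and $n'$ nodes can therefore be compared on $nn'$ nodes under any relabeling.

**Cut norms and top-$k$ contexts.** Let $\|\mathbf E\|_\square=\max_{\mathcal I,\mathcal J}|\sum_{i\in\mathcal I,j\in\mathcal J}E_{ij}|$. For two ReCoG inputs, let $\mathcal T$ contain the nodes whose attribute row, raw neighborhood, or one-hop summary differs. Let $N_{\mathcal T}$ count the selections with an endpoint in $\mathcal T$, over all three scores and both inputs.

**Corollary 1 (Explicit bounds).** *(a) For any $d>0$, let $\varphi$ be the fraction of nodes with $d_{s,i}<d$. Then*

$$
\bar\rho\le\frac{7.2\,\|\mathbf E\|_\square}{nd}+2\varphi,\qquad
\bar\theta\le\frac{\sum_{ij}|E_{ij}|}{nd}+\varphi.
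$$

*(b) For ReCoG pre-training graphs built with a fixed tie-breaking order,*

$$
\bar\theta\le\frac{2|\mathcal P_s\triangle\mathcal P_t|}{nk}+\Bigl|1-\frac{w_s}{w_t}\Bigr|,\qquad
|\mathcal P_s\triangle\mathcal P_t|\le2N_{\mathcal T}.
$$

Part (a) scales the cut norm by $nd$ rather than $n^2$, so it is informative on sparse graphs. Part (b) allows selections to change and needs no gap at the top-$k$ cutoff. Neither part bounds the maximum degree.

**Stability of propagation.** The operator bound in Eq. (1) also has a local form. Write $\mathbf T=\operatorname{diag}(\boldsymbol\theta)$.

**Theorem 2 (Local operator stability).** *For every $\mathbf x\in\mathbb R^n$,*

$$
|\mathbf x^\top\boldsymbol\Delta\mathbf x|\le\min\Bigl\{2\max_i\theta_i\,\|\mathbf x\|^2,\ (1+\sqrt2)\,\|\mathbf x\|\,\|\mathbf T\mathbf x\|\Bigr\}.\tag{10}
$$

*For every unitarily invariant norm,*

$$
\|\boldsymbol\Delta\|_{\mathrm{ui}}\le(1+\sqrt2)\,\|\mathbf T\|_{\mathrm{ui}}.\tag{11}
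$$

The first term in Eq. (10) implies the operator bound in Eq. (1). Eq. (11) controls every Schatten $p$-norm of $\boldsymbol\Delta$ by $\|\boldsymbol\theta\|_p$, even when the maximum is saturated.

**Optimality.** The following statements use $\mathbf X_s=\mathbf X_t$ and $\mathbf U\ne0$.

**Proposition 1 (Lower bounds).**

*(a) Fix any two graphs with $d_{s,i}=d_{t,i}$ for all $i$. The supremum of $|\mathcal L_s-\mathcal L_t|/\kappa_S$ over attributes and models of depth at most $K$ lies between $(d_{\min}/d_{\max})\bar\rho$ and $15\bar\rho$.*

*(b) For every $K$, there are examples with $\Sigma=K$, $\bar\theta=\bar\rho\to0$, and $|\mathcal L_s-\mathcal L_t|=(2-o(1))\kappa_S\bar\rho$.*

*(c) The constant $3$ in Eq. (4) is optimal at $K=1$, and $1+\sqrt2$ in Eq. (10) is optimal. The constant in Eq. (11) cannot be below $\sqrt5$.*

*(d) There are a fixed two-layer ReLU model and pairs of weighted graphs differing in one edge, with $n\to\infty$, such that $|\mathcal L_s-\mathcal L_t|\to1/4$.*

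By (b), linear growth in depth is necessary. By (d), no uniform $p$-th mean of the $\theta_i$ with $p<\infty$ can replace $\bar\theta$.

## 6 Conclusion

The change in a GCN's reconstruction loss is controlled by a cut discrepancy averaged along a random walk on the source graph. This strengthens the worst-node bound of ReCoG, holds at every depth, and covers sparse graphs with hubs. Three gaps remain. The constant $15$ is not optimized, the best constant in Eq. (11) is located only within $[\sqrt5,1+\sqrt2]$, and our converse for individual pairs requires matching degrees and loses the degree ratio.

## A Supplementary Proofs

Below, $\mathbf C$ is the entrywise minimum of $\mathbf A_s$ and $\mathbf A_t$, with row sums $c_i$. Thus $\sum_j|E_{ij}|=d_{s,i}+d_{t,i}-2c_i$.

**One-step comparison, Lemma 1.** Constant test vectors give $\langle\mathbf w,\boldsymbol\delta\rangle\le\rho(\mathbf w)$. For (a), put $\mathbf v=2\mathbf f-\mathbf 1$. We have $[\mathbf P_a\mathbf v]_i=[\mathbf A_a\mathbf v]_i/m_i+\delta_{a,i}[\mathbf P_a\mathbf v]_i$ and $|\mathbf P_a\mathbf v|\le1$. Therefore

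$$
2|[(\mathbf P_t-\mathbf P_s)\mathbf f]_i|=|[(\mathbf P_t-\mathbf P_s)\mathbf v]_i|\le|[\mathbf E\mathbf v]_i|/m_i+\delta_i.
$$

Summing against $\mathbf w$ proves the first claim. For the second, let $\mathbf f$ indicate the positive entries of $\mathbf w\mathbf P_t-\mathbf w\mathbf P_s$.

For (b), write row $j$ of $\mathbf Y$ as $\sqrt{u_j}\mathbf v_j$ with $\|\mathbf v_j\|\le1$, and put $\tilde E_{ij}=E_{ij}/\sqrt{m_im_j}$. For suitable unit vectors $\mathbf v_i'$, we have $\langle\sqrt{\mathbf w},|\tilde{\mathbf E}\mathbf Y|\rangle=\psi(1/2)$, where

$$
\psi(\zeta)=\sum_{ij}E_{ij}\Bigl(\frac{w_i}{m_i}\Bigr)^{\zeta}\Bigl(\frac{u_j}{m_j}\Bigr)^{1-\zeta}\langle\mathbf v_i',\mathbf v_j\rangle.
$$

This function is entire and bounded on $0\le\operatorname{Re}\zeta\le1$. When $\operatorname{Re}\zeta=1$, the vectors $(u_j/m_j)^{1-\zeta}\mathbf v_j$ have norm at most one in a real space of twice the dimension. Hence $|\psi|\le\rho(\mathbf w)$ on that line. Symmetry of $\mathbf E$ gives $|\psi|\le\rho(\mathbf u)$ when $\operatorname{Re}\zeta=0$. Hadamard's three-lines theorem yields $|\psi(1/2)|\le\sqrt{\rho(\mathbf w)\rho(\mathbf u)}$.

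Next, $1-\sqrt{(1-x)(1-y)}\le x+y$ on $[0,1]^2$, so

$$
|\Delta_{ij}-\tilde E_{ij}|\le\sum_a(\delta_{a,i}+\delta_{a,j})\sqrt{[\mathbf P_a]_{ij}[\mathbf P_a]_{ji}}.
$$

Multiply by $\sqrt{w_iu_j}$ and sum. Cauchy–Schwarz over $(a,i,j)$ bounds the result by $\sqrt{\Gamma(\mathbf w)\Gamma(\mathbf u)}$, where

$$
\Gamma(\mathbf w)=\sum_a\langle\mathbf w+\mathbf w\mathbf P_a,\boldsymbol\delta_a\rangle
=\langle\mathbf w,\boldsymbol\delta\rangle+\langle\mathbf w\mathbf P_s,\boldsymbol\delta\rangle+\langle\mathbf w,(\mathbf P_t-\mathbf P_s)\boldsymbol\delta_t\rangle.
$$

By (a), $\Gamma\le3\rho^+$. Adding the two contributions proves (b). ∎

**Average bound in Theorem 1.** Let $M_{ij}=C_{ij}/\sqrt{m_im_j}$, so that $0\le\mathbf M\le\mathbf S_a$ entrywise. Eq. (5) gives

$$
\mathbf z_{\ell+1}\le\mathbf M\mathbf z_\ell+\sum_a(\mathbf S_a-\mathbf M)\mathbf e_\ell(\mathbf S_a).
$$

By induction, $\mathbf z_\ell\le\mathbf e_\ell(\mathbf S_s)+\mathbf e_\ell(\mathbf S_t)-2\mathbf e_\ell(\mathbf M)$. Hence

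$$
\langle\sqrt{\boldsymbol\mu_0},\mathbf z_K\rangle\le\sum_{j<K}R_jJ_{K-j},\qquad
J_\ell=\frac1n\sum_a\mathbf 1^\top(\mathbf S_a^\ell-\mathbf M^\ell)\mathbf 1.
$$

It suffices to prove $J_\ell\le(2\ell+1)\bar\theta$ for $1\le\ell\le K$.

For a walk $\gamma=(i_0,\dots,i_\ell)$, write $M(\gamma)$ for the product of entries along it, and likewise for other matrices. Then $S_a(\gamma)$ is the geometric mean of the $\mathbf P_a$-weights of $\gamma$ and its reversal. On walks with $S_a(\gamma)>0$, the factor $1-M(\gamma)/S_a(\gamma)$ is nonnegative and invariant under reversal. The arithmetic–geometric mean inequality gives

$$
\frac1n\mathbf 1^\top(\mathbf S_a^\ell-\mathbf M^\ell)\mathbf 1
\le\frac1n\sum_\gamma P_a(\gamma)\Bigl(1-\frac{M(\gamma)}{S_a(\gamma)}\Bigr)
=1-\frac1n\sum_\gamma M(\gamma)\sqrt{\frac{d_{a,i_\ell}}{d_{a,i_0}}}.
$$

Let $Q_{ij}=C_{ij}/m_i$, so $Q(\gamma)=M(\gamma)\sqrt{m_{i_\ell}/m_{i_0}}$. Use $d_{a,i_0}\le m_{i_0}$ and $\sum_a\sqrt{d_{a,i}/m_i}=1+\sqrt{1-\delta_i}\ge2-\theta_i$ to obtain

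$$
J_\ell\le2-\langle\boldsymbol\mu_0\mathbf Q^\ell,2\cdot\mathbf 1-\boldsymbol\theta\rangle
=2\sum_{j<\ell}\langle\boldsymbol\mu_0\mathbf Q^j,\mathbf 1-\mathbf Q\mathbf 1\rangle+\langle\boldsymbol\mu_0\mathbf Q^\ell,\boldsymbol\theta\rangle.
$$

Finally, $\mathbf Q\le\mathbf P_s$ entrywise and $0\le1-c_i/m_i\le\theta_i$. Each inner product on the right is therefore at most $\bar\theta$. ∎

**Explicit bounds in Corollary 1.** Define $\|\mathbf E\|_G=\sup\sum_{ij}E_{ij}\langle\mathbf v_i',\mathbf v_j\rangle$ over vectors of norm at most one. Grothendieck's inequality gives $\|\mathbf E\|_G\le4K_G\|\mathbf E\|_\square$ with $K_G<1.783$ [15].

For (a), the part of $\boldsymbol\mu_0$ on nodes of degree at least $d$ is at most $\mathbf d_s/(nd)$. This domination persists under the walk because $\mathbf d_s\mathbf P_s=\mathbf d_s$. The remaining part has mass $\varphi$ at every step. Since $d_{s,i}\le m_i$ and $\sum_j|E_{ij}|\le2m_i$,

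$$
\bar\rho\le\|\mathbf E\|_G/(nd)+2\varphi.\tag{12}
$$

The same split, with $\theta_i\le1$, bounds $\bar\theta$.

For (b), let $n_i$ count the pairs of $\mathcal P_s\triangle\mathcal P_t$ at node $i$. Then $\theta_i\le w_sn_i/m_i+|1-w_s/w_t|$. Attribute selections ensure $d_{s,i}\ge w_sk$, so $\mu_{\ell,i}/m_i\le1/(nw_sk)$. Summation gives the first inequality.

For the second, fix a score and a node $i\notin\mathcal T$. Its eligible candidates outside $\mathcal T$, say $N$ of them, are the same in both inputs and have the same order. If $i$ selects $u_a$ nodes of $\mathcal T$ in input $a$, it selects the first $\min\{k-u_a,N\}$ of these outside candidates. Its two lists thus differ in at most $u_s+u_t+|u_s-u_t|\le2(u_s+u_t)$ elements. Selections made by nodes of $\mathcal T$ are all counted in $N_{\mathcal T}$. Every changed pair comes from a changed selection, so summation completes the proof. ∎

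**Operator bounds in Theorem 2.** Put $l_i=\min_ad_{a,i}$, $p_i=c_i/l_i$, and $\theta_{ij}=\max\{\theta_i,\theta_j\}$. Both numbers $(d_{a,i}d_{a,j})^{-1/2}$ lie between $(m_im_j)^{-1/2}$ and $(l_il_j)^{-1/2}$. Since $l_i/m_i\ge1-\theta_i$,

$$
|\Delta_{ij}|\le\sum_a\frac{[\mathbf A_a-\mathbf C]_{ij}}{\sqrt{d_{a,i}d_{a,j}}}+\theta_{ij}\frac{C_{ij}}{\sqrt{l_il_j}}.
$$

After multiplication by $|x_ix_j|$ and summation, the first term contributes at most $\sum_i\beta_ix_i^2$, where $\beta_i=2-p_i-p_i(1-\delta_i)$.

We claim that $\beta_i\le\theta_i(2-p_i)$. This is clear if $\theta_i=1$. Otherwise $1-\theta_i=(1-\delta_i)(2p_i-1)$, and the claim follows from $p-(2p-1)(2-p)=2(1-p)^2\ge0$.

Define $\xi_{ij}\ge0$ by $\xi_{ij}^2=x_i^2\bigl(C_{ij}/l_i+(1-p_i)\mathbf 1[i=j]\bigr)$. Then $\sum_j\xi_{ij}^2=x_i^2$, and the claim gives

$$
|\mathbf x^\top\boldsymbol\Delta\mathbf x|\le\frac12\sum_{ij}\bigl(\theta_i\xi_{ij}^2+\theta_j\xi_{ji}^2+2\theta_{ij}\xi_{ij}\xi_{ji}\bigr).
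$$

Each bracket is at most $2\theta_{ij}(\xi_{ij}^2+\xi_{ji}^2)$, which proves the first bound in Eq. (10).

For the second, write $u=\xi_{ij}$, $v=\xi_{ji}$, $U=\theta_iu^2+\theta_jv^2$, and $V=|\theta_i-\theta_j|uv$. The bracket equals $U+V+(\theta_i+\theta_j)uv$. Put

$$
Z=\sqrt{U^2+V^2}=\sqrt{(u^2+v^2)(\theta_i^2u^2+\theta_j^2v^2)}.
$$

Cauchy–Schwarz gives $U+V\le\sqrt2Z$ and $(\theta_i+\theta_j)uv\le Z$. Applied over $(i,j)$, it also gives $\frac12\sum_{ij}Z\le\|\mathbf x\|\|\mathbf T\mathbf x\|$. This proves Eq. (10).

Let $c=1+\sqrt2$. By Eq. (10), the matrix $\tau^2\mathbf T^2+(2\tau/c)\boldsymbol\Delta+\mathbf I$ is positive semidefinite for all real $\tau$. We use the matrix Fejér–Riesz theorem [19]: a matrix polynomial of degree at most two that is positive semidefinite on $\mathbb R$, with determinant not identically zero, equals $(\tau\mathbf F+\mathbf G)^*(\tau\mathbf F+\mathbf G)$ for square complex matrices $\mathbf F,\mathbf G$. Comparing coefficients gives

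$$
\mathbf F^*\mathbf F=\mathbf T^2,\qquad\mathbf G^*\mathbf G=\mathbf I,\qquad
\boldsymbol\Delta=\tfrac c2(\mathbf F^*\mathbf G+\mathbf G^*\mathbf F).
$$

Thus $\mathbf G$ is unitary and $\mathbf F$ has the singular values of $\mathbf T$, which proves Eq. (11). ∎

**Lower bounds in Proposition 1.** In (a)–(c), use identity layers, $C_f=1$, and a linear decoder whose norm $u$ is small enough that all outputs have norm at most $\epsilon$. Then $\kappa_S=Ku/\epsilon$ at depth $K$. For scalar attributes $\mathbf x$ and $f_\phi$ the identity, $\mathcal L_a=1-u\,\mathbf x^\top\mathbf S_a^K\mathbf x/(\epsilon n)$.

(a) The upper bound is Theorem 1. For the lower bound, take vectors $\mathbf v_i',\mathbf v_i$ of norm at most one and $0<\gamma<1$. Set $\mathbf x_i=(\sqrt{1-\gamma^2}\,\mathbf v_i',\gamma\mathbf v_i)$. Let $f_\phi$ divide the second block by $\gamma$ and project it onto the unit ball. One layer with $D(\mathbf h)=(u\mathbf h,0)$ gives

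$$
|\mathcal L_s-\mathcal L_t|/\kappa_S=\frac{\sqrt{1-\gamma^2}}{n}\Bigl|\sum_{ij}\Delta_{ij}\langle\mathbf v_i',\mathbf v_j\rangle\Bigr|.
$$

The supremum is therefore at least $\|\boldsymbol\Delta\|_G/n$. Matching degrees imply $\|\mathbf E\|_G\le d_{\max}\|\boldsymbol\Delta\|_G$, and Eq. (12) with $d=d_{\min}$ finishes the argument.

(b) Take two isolated source nodes, and join them in the target with weight $w$. Then $\bar\theta=\bar\rho=w/(1+w)$. For $\mathbf x=(1,-1)$, the losses differ by $(u/\epsilon)\bigl(1-(1-2\bar\rho)^K\bigr)$. Let $w\to0$.

(c) Give the source the edges $\{1,2\}$ and $\{3,4\}$, each of weight $N$. In the target, add $\{1,3\}$ with weight $N^2$ and $\{2,4\}$ with weight $N\gamma^2/(1-\gamma^2)$, where $0\le\gamma<1$. For $\mathbf x=(\alpha,-1,\alpha,-1)$ and $N\to\infty$,

$$
\boldsymbol\theta\to(1,\gamma^2,1,\gamma^2),\qquad
\mathbf x^\top\boldsymbol\Delta\mathbf x\to2(\alpha^2+2\alpha+\gamma^2).
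$$

With $\alpha=1$, $\gamma=0$, and $K=1$, we obtain $\bar\theta\to1/2$ and $|\mathcal L_s-\mathcal L_t|/\kappa_S\to3/2$. With $\alpha=\gamma=\sqrt2-1$,

$$
\frac{\mathbf x^\top\boldsymbol\Delta\mathbf x}{\|\mathbf x\|\|\mathbf T\mathbf x\|}\to\frac{2(1+\gamma)}{1+\gamma^2}=1+\sqrt2.
$$

With $\gamma=0$, the matrix $\boldsymbol\Delta$ tends to a signed adjacency matrix of the four-node path. Its trace norm is $2\sqrt5$, whereas $\operatorname{tr}\mathbf T\to2$.

(d) Take two stars, each with $N$ leaves and unit weights. In the target, join their centers with weight $N+1$. Use attributes equal to one, $f_\phi$ the identity, two scalar ReLU layers with unit weights and no biases, and $D(h)=\epsilon h$. If the centers have degree $d$, every leaf outputs $\frac14+\frac{N}{2d}+o(1)$. We have $d=N+1$ in the source and $d=2(N+1)$ in the target. The centers contribute $O(1/N)$ to each loss, so $\mathcal L_s\to1/4$ and $\mathcal L_t\to1/2$. ∎
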